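# The Exact Degree of Optimality Constraints for the Cone of Positive Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudolf, Noyan and Alizadeh found bilinear and cubic identities valid on the complementarity manifold of the cone of positive polynomials. We determine how far such identities can go when the coefficients are real symmetric $m\times m$ matrices, $m\ge2$. Let $\mathcal P$ be the $N$-dimensional cone of matrix polynomials of degree at most $2n$, $n\geq 1$, that are positive semidefinite on $\mathbb R$. Call a system of valid polynomial constraints *complete* if its Jacobian has rank $N$ on a dense subset of the complementarity manifold. We prove that the least degree of a complete system is exactly $m+2$, for every $n$. We also compute the loss of rank in lower degrees. Consider a strictly complementary pair whose determinant has degree $2mn$, with $r$ double real roots and all other roots simple. There the constraints of degree at most $D$ have rank exactly $N-\max\{0,2(mn-r)-3\}$ whenever $3\le D\le m+1$, while an explicit system of $N$ constraints of degree at most $m+2$ has rank $N$. An Appendix shows that this system generates all constraints that are linear in the dual variable.

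## Introduction

This paper concerns polynomial equations for the set
$$C(\mathcal K)=\{(x,s): x\in\mathcal K,\ s\in\mathcal K^*,\ \langle x,s\rangle=0\},$$
where $\mathcal K\subset\mathbb R^N$ is a proper cone. By Moreau's decomposition, $(x,s)\mapsto x-s$ is a homeomorphism from $C(\mathcal K)$ onto $\mathbb R^N$. A polynomial that vanishes on $C(\mathcal K)$ is called an *optimality constraint*. Primal and dual feasibility in a conic program give $N$ affine equations in $2N$ unknowns. To obtain a nonsingular Newton system, one needs $N$ optimality constraints with independent gradients at the solution.

For symmetric cones, bilinear constraints serve this purpose at strictly complementary pairs. Rudolf, Noyan and Alizadeh [14] proved that the cone of positive polynomials of degree $2n$ has only four independent bilinear constraints, and they constructed $2n+3$ cubic ones. The bilinear theory was continued in [15] and by Gowda and Tao [11], who identified the number of bilinear constraints with the dimension of the automorphism group. We know of no published lower bound of this kind that goes beyond degree two.

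It is natural to ask whether cubic constraints, or constraints of some other fixed degree, suffice for positive semidefinite *matrix* polynomials. This cone shares the main features of the scalar one: its elements are sums of squares, and its dual consists of block Hankel matrices. We show that the cubic constraints of [14] extend to it, but that the degree required is $m+2$. At the *regular pairs of order $r$* (Definition 2), and for $m\geq2$, the constraints of degree at most $D$ have Jacobian rank
$$\begin{cases} m^2+3 & \text{if } D=2,\\ N-\max\{0,\,2(mn-r)-3\} & \text{if } 3\le D\le m+1,\\ N & \text{if } D\ge m+2.\end{cases}$$
Thus nothing is gained at these pairs between degrees $3$ and $m+1$.

The obstruction has a simple description. The gradient of a constraint with respect to the dual variable is a perturbation of the matrix polynomial $P$. If the degree is at most $m+1$, this perturbation can move the simple roots of $\det P$ only by an infinitesimal Möbius transformation. It cannot change their $2(mn-r)-3$ independent cross-ratios.

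Constraints that are linear in the dual variable correspond to logarithmic vector fields of a discriminant, in the sense of Saito [16]. For $m=1$ these fields are known, because the discriminant of binary forms is a free divisor ([5], [7], [8, Proposition 4.13]). The case $m=2$, $n=1$ is a polar representation, and discriminants of such representations are studied in [3]. Our constructions borrow three ideas. Cayley's method [10] suggests the degrees of the fields. The truncations in Section 2 are the usual ones from Lax equations for matrix polynomials (see [2]). The link between block Hankel kernels and matrix factorization in Section 4 is also classical (see [1]).

Section 1 describes the cones and their faces. Section 2 states the main results, constructs the system of $N$ constraints and proves the lower bound. Section 3 shows that cubic constraints attain this bound. Section 4 handles the pairs that are not regular, and the Appendix classifies the constraints that are linear in the dual variable.

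## Notation

Unless stated otherwise, $m\ge2$, $n\ge1$ and $d=2n$. The space of real symmetric $m\times m$ matrix polynomials $P(t)=\sum_{i=0}^dP_it^i$ is denoted by $V$. Its dimension is $N=(d+1)m(m+1)/2$. Dual vectors are sequences $S=(S_0,\dots,S_d)$ of symmetric matrices, with $\langle P,S\rangle=\sum_i\operatorname{tr}(P_iS_i)$. For a function $F(P,S)$ we regard $\nabla_SF$ as an element of $V$.

A prime denotes differentiation in $t$, and $\operatorname{adj}$ denotes the adjugate. If $X$ is symmetric and $Xu=0$ with $u\neq0$, then $\operatorname{adj}X$ is a multiple of $uu^T$.

Rational functions are expanded at infinity, and $O(t^j)$ refers to $t\to\infty$. We write $h_+$ for the polynomial part of $h$, put $h_-=h-h_+$, and let $\operatorname{res}h$ be the coefficient of $t^{-1}$. This coefficient is the sum of the residues $\operatorname{res}_\zeta h$ at the finite poles $\zeta$.

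## 1 Positive Matrix Polynomials and the Moment Cone

**Definition 1** *The cone of positive matrix polynomials is*
$$\mathcal P=\{P\in V: P(t)\succeq0\ \ \forall t\in\mathbb R\}.$$
*The moment cone $\mathcal M$ consists of all finite sums of the vectors*
$$E(\tau,v)=(vv^T,\tau vv^T,\dots,\tau^dvv^T),\qquad E(\infty,v)=(0,\dots,0,vv^T),$$
*where $\tau\in\mathbb R$ and $v\in\mathbb R^m$.*

Since $\langle P,E(\tau,v)\rangle=v^TP(\tau)v$, we have $\mathcal M^*=\mathcal P$. The generators with $\langle(1+t^2)^nI,E\rangle=1$ form a compact set. Hence $\mathcal M$ is closed and $\mathcal P^*=\mathcal M$.

For $j=-1,0,1$ we define the block Hankel kernels
$$\mathcal H_j(S)=\Big\{q=\sum_{l=0}^{n+j}q_lt^l\in\mathbb R[t]^m:\ \sum_lS_{i+l}q_l=0\ \ (0\le i\le n-j)\Big\}.$$
Note that $\mathcal H_{-1}\subset\mathcal H_0$.

**Proposition 1** *Let $P\in\mathcal P$ and $S=\sum_iE(t_i,v_i)$. Each of the following is equivalent to $\langle P,S\rangle=0$.*

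*(a) For every $i$,*
$$P(t_i)v_i=0,\qquad v_i^TP'(t_i)v_i=0. \tag{1}$$
*For $t_i=\infty$ this is read as $P_dv_i=0$ and $v_i^TP_{d-1}v_i=0$.*

*(b) $P$ is a sum of matrices $qq^T$ with $q\in\mathcal H_0(S)$.*

**Proof:** The inner product vanishes exactly when each nonnegative polynomial $v_i^TP(t)v_i$ vanishes at $t_i$. Such a root is multiple, and $P(t_i)\succeq0$, which gives (a). The point $\infty$ is handled by reversing the coefficients.

Every $P\in\mathcal P$ is a sum of matrices $qq^T$ with $q\in\mathbb R[t]^m$ and $\deg q\le n$ (see [6]). The quadratic form $q\mapsto\langle qq^T,S\rangle$ is positive semidefinite with kernel $\mathcal H_0(S)$. This gives (b). ∎

### 1.1 Parametrization of the Faces

**Proposition 2** *Let $t_1,\dots,t_r$ be distinct real numbers, let $v_1,\dots,v_r$ be nonzero vectors, and let $W\subset V$ be the subspace defined by (1). Assume that $W\cap\mathcal P$ contains an element whose determinant is not identically zero.*

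*Then there are a polynomial matrix $M$ with $\det M=\prod_i(t-t_i)$ and integers $n_1,\dots,n_m\ge0$ with sum $k=mn-r$ such that the following hold, where $\tilde Q=M^{-1}QM^{-T}$.*

*(a) For all $Q\in V$ we have $\tilde Q_{jl}=O(t^{n_j+n_l})$. The map $P\mapsto\tilde P$ takes $W$ onto the space $\tilde W$ of symmetric polynomial matrices with $\deg\tilde P_{jl}\le n_j+n_l$.*

*(b) There are nonzero vectors $w_i$ with this property: if $v_i^TQ(t_i)v_i=0$, then $\tilde Q$ has at most a simple pole at $t_i$, with residue of the form $w_iy^T+yw_i^T$.*

*(c) The $(m+1)r$ conditions (1) are linearly independent, and $W\cap\mathcal P$ spans $W$.*

*(d) The space $\{q\in\mathbb R[t]^m:\deg q\le n-2,\ v_i^Tq(t_i)=0\ \forall i\}$ has dimension $k-\#\{j:n_j\ge1\}$.*

**Proof:** The vectors $q\in\mathbb R[t]^m$ with $v_i^Tq(t_i)=0$ for all $i$ form a submodule with quotient $\bigoplus_i\mathbb R[t]/(t-t_i)$. Let the columns of $M$ be a column reduced basis of this submodule [13, Section 6.3]. This means that
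$$M=(M_\infty+O(t^{-1}))\operatorname{diag}(t^{n-n_j})$$
with $M_\infty$ invertible and $n_j\in\mathbb Z$. After scaling, $\det M=\prod_i(t-t_i)$, so $\sum_j n_j=k$. Moreover, $Q=O(t^d)$ if and only if $\tilde Q_{jl}=O(t^{n_j+n_l})$ for all $j,l$.

Since $v_i^TM(t_i)=0$ and $t_i$ is a simple root of $\det M$, we can write $M^{-1}=w_iv_i^T/(t-t_i)+B_i(t)$ with $w_i\ne0$ and $B_i$ regular at $t_i$. The principal part of $\tilde Q$ at $t_i$ is
$$\frac{(v_i^TQv_i)\,w_iw_i^T}{(t-t_i)^2}+\frac{(v_i^TQ'v_i)\,w_iw_i^T+w_i(B_iQv_i)^T+(B_iQv_i)w_i^T}{t-t_i},$$
with the numerators evaluated at $t_i$. This proves (b) and shows that $\tilde P$ is a polynomial for $P\in W$. Conversely, $M\tilde PM^T$ satisfies (1) whenever $\tilde P$ is a polynomial. Thus (a) holds.

By assumption, some $\tilde P\in\tilde W$ is positive definite for almost all real $t$. Its diagonal entries are nonzero, so all $n_j\ge0$. Therefore
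$$\dim W=\sum_{j\le l}(n_j+n_l+1)=N-(m+1)r,$$
and $\tilde W$ is spanned by the matrices $\tilde q\tilde q^T$ with $\deg\tilde q_j\le n_j$. This proves (c). The space in (d) consists of the vectors $M\tilde q$ with $\deg\tilde q_j\le n_j-2$, which gives its dimension. ∎

### 1.2 Regular Pairs and Complete Systems

**Definition 2** *A pair $(P,S)\in C(\mathcal P)$ is **regular of order $r$** if*

1. *$\det P$ has degree $md$, its real roots $t_1,\dots,t_r$ are exactly double, and its other roots are simple;*
2. *$S=\sum_{i=1}^rE(t_i,v_i)$ with all $v_i\ne0$.*

Diagonal examples show that every order $0\le r\le mn$ occurs. At a regular pair, $P$ has corank one at every root of its determinant. For the real roots this holds because the eigenvalues of $P(t)$ can be chosen analytic and, being nonnegative, vanish to even order.

Let $\mathcal G_D=\mathcal G_D(P,S)$ be the span of the gradients at $(P,S)$ of all optimality constraints of degree at most $D$. Put $\mathcal G=\bigcup_D\mathcal G_D$. We always have $\dim\mathcal G\le N$, since otherwise an open subset of $C(\mathcal P)\cong\mathbb R^N$ would embed in a manifold of smaller dimension.

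**Definition 3** *A finite system of optimality constraints is **complete** if its Jacobian has rank $N$ on a dense subset of $C(\mathcal P)$.*

## 2 Main Results

Write $\Delta=\det P$. We consider functions of the form
$$F(P,S)=\langle Q,S\rangle,\qquad Q=AP+PA^T+fP', \tag{2}$$
where the matrix polynomial $A$ and the scalar polynomial $f$ are taken from the following table. Here $A_0$ runs through a basis of the $m\times m$ matrices, and $B$ runs through a basis of the skew-symmetric ones.

| Family | $A$ | $f$ | Range | Degree of $F$ |
|---|---|---|---|---|
| (i) | $A_0$ | $0$ | | $2$ |
| (ii) | $0,\ \ 0,\ \ -ntI$ | $1,\ \ t,\ \ t^2$ respectively | | $2$ |
| (iii) | $(t^{-j}P)_+B$ | $0$ | $1\le j\le d-1$ | $3$ |
| (iv) | $-\frac12(t^{-j}P'\operatorname{adj}P)_+$ | $(t^{-j}\Delta)_+$ | $1\le j\le md-3$ | $m+2$ |

The number of these functions is
$$m^2+3+(d-1)\tbinom m2+(md-3)=N.$$

**Proposition 3** *The functions (i)–(iv) are well defined and are optimality constraints.*

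**Proof:** In (iii) and (iv), the expression $AP+PA^T+fP'$ would be zero if the truncations were omitted. So $Q$ is also obtained by replacing $(\cdot)_+$ with $-(\cdot)_-$, which shows that $\deg Q\le d-1$. In (i) and (ii) we have $\deg Q\le d$, and $Q_d$ equals $A_0P_d+P_dA_0^T$, $0$, $dP_d$ or $-P_{d-1}$. In every case (1) implies $\langle Q,E(t_i,v_i)\rangle=0$, whether $t_i$ is finite or not. ∎

**Theorem 1** *At every regular pair, the gradients of the $N$ constraints (i)–(iv) are linearly independent.*

**Theorem 2** *Let $3\le D\le m+1$. At every regular pair of order $r$,*
$$\dim\mathcal G_D=N-\max\{0,\,2(mn-r)-3\}.$$

**Theorem 3** *A complete system of optimality constraints of degree at most $D$ exists for $\mathcal P$ if and only if $D\ge m+2$.*

Before the proofs we record what this means for Newton's method.

**Corollary 1** *Fix a subspace $L\subset V$ and consider the feasibility equations $P\in P^0+L$, $S\in S^0+L^\perp$.*

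*(a) Adjoin any optimality constraints of degree at most $m+1$. At every solution that is a regular pair of order $r\le mn-2$, the Jacobian has a kernel of dimension at least $2(mn-r)-3$.*

*(b) Adjoin (i)–(iv) instead. For almost all $(P^0,S^0)$, the resulting square Jacobian is nonsingular at every solution that is a regular pair.*

**Proof:** The feasibility equations have rank $N$, so (a) follows from Theorem 2. By Theorem 1, the zeros of (i)–(iv) form a smooth $N$-manifold near the regular pairs. Sard's theorem, applied to the projection of this manifold to $V/L\times V^*/L^\perp$, gives (b). ∎

### 2.1 Independence of the Gradients

For $Q$ as in (2) we have
$$\operatorname{tr}(P^{-1}Q)=2\operatorname{tr}A+f\Delta'/\Delta. \tag{3}$$

**Proof of Theorem 1:** Suppose that a linear combination of (i)–(iv) has zero gradient at a regular pair $(P,S)$. It has the form (2) with $\deg f\le md-1$. Its gradient in $S$ is $Q$, so $Q=0$ at $P$. By (3), $f$ vanishes at every root of $\Delta$.

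Next we differentiate in $P$. By (1), the variations of $A$ and $f$ contribute nothing. Hence
$$\sum_i v_i^TA(t_i)\dot P(t_i)v_i=0\qquad\text{for all }\dot P\in V.$$
Proposition 2(c) now gives $A(t_i)^Tv_i=0$.

Near $t_i$, let $\mu(t)$ be the eigenvalue of $P(t)$ that vanishes at $t_i$, and let $u(t)$ be an analytic unit eigenvector. Then
$$0=u^TQu=2\mu\,u^TAu+f\mu'.$$
The zero of $\mu$ is exactly double. Dividing by $\mu$ and letting $t\to t_i$ gives $f'(t_i)=0$. Thus $\Delta$ divides $f$, and so $f=0$. The polynomials $f$ in (ii) and (iv) have the distinct degrees $0,1,\dots,md-1$, so these two families do not occur in the combination.

We are left with
$$A=A_0+\sum_{j=1}^{d-1}(t^{-j}P)_+B_j,\qquad AP+PA^T=0.$$
The rational matrix $P^{-1}A$ is therefore skew-symmetric. At a pole $\zeta$, its leading Laurent coefficient would be a nonzero skew-symmetric matrix with columns in the line $\ker P(\zeta)$. No such matrix exists, so there are no poles. Since $P_d$ is invertible, $P^{-1}A=O(t^{-1})$, and hence $A=0$.

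Finally, $(t^{-j}P)_+$ has degree $d-j$ and leading coefficient $P_d$. It follows successively that $B_1,\dots,B_{d-1}$ and $A_0$ vanish. ∎

At a regular pair, the gradients of (i)–(iv) are thus a basis of $\mathcal G$. Sending each of them to its polynomial $f$ defines a surjective linear map
$$\psi:\mathcal G\to\{f\in\mathbb R[t]:\deg f\le md-1\}.$$
Its kernel is spanned by the gradients of (i) and (iii). If $g\in\mathcal G$ has $S$-component $Q$ and $f=\psi(g)$, then (3) gives
$$\operatorname{res}_\zeta\operatorname{tr}(P^{-1}Q)=\begin{cases}f(\zeta)&\text{if $\zeta$ is a nonreal root of }\Delta,\\ 2f(\zeta)&\text{if $\zeta$ is a real root of }\Delta.\end{cases} \tag{4}$$

### 2.2 The Lower Bound

In the next two lemmas we use the setting of Proposition 2, identify $W$ with $\tilde W$, and write
$$\delta(t)=\det\tilde P(t)=\sum_{j=0}^{2k}\delta_jt^j.$$
For fixed $\tau$, both $\delta(\tau)$ and $\delta'(\tau)$ are forms of degree $m$ on the complexification of $\tilde W$.

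**Lemma 1** *Suppose that at least two of the $n_j$ are positive. For every $\tau\in\mathbb C$, the forms $\delta(\tau)$ and $\delta'(\tau)$ are coprime and generate a prime ideal. The forms $\delta_{2k}$ and $\delta_{2k-1}$ are also coprime.*

**Proof:** Let $I_0=\{j:n_j=0\}$, so that $|I_0|\le m-2$. The matrices $X_0=\tilde P(\tau)$ and $X_1=\tilde P'(\tau)$ can be prescribed independently. The only restriction is that the $I_0\times I_0$ block of $X_1$ is zero. Our two forms are $\det X_0$ and $\operatorname{tr}(X_1\operatorname{adj}X_0)$.

We split their common zero set into three parts.

- The part where $X_0$ has corank at least two has codimension $3$.
- The part where $X_0$ has corank one and its kernel vector $u$ is supported in $I_0$ is empty or has codimension $m-|I_0|+1\ge3$.
- On the remaining part, the second equation is the nontrivial linear condition $u^TX_1u=0$. This part is a vector bundle over an open subset of the irreducible hypersurface $\det X_0=0$. It is irreducible of codimension $2$, and the two differentials are independent on it.

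Every component of the zero set has codimension at most $2$. Hence the zero set is irreducible of codimension $2$, and the forms are coprime. They define a generically reduced complete intersection, which is reduced [9, Chapter 18]. The ideal is therefore prime.

The last assertion follows from the case $\tau=0$, by the automorphism $\tilde P_{jl}(t)\mapsto t^{n_j+n_l}\tilde P_{jl}(1/t)$ of $\tilde W$. ∎

**Lemma 2** *Suppose that at least two of the $n_j$ are positive, and let $S=\sum_{i=1}^rE(t_i,v_i)$. Let $F$ be an optimality constraint that is homogeneous of degree $a\ge1$ in $P$, and put $Q=\nabla_SF(P,S)$. Assume that $a\le m-1$, or that $a=m$ and $r=0$.*

*Then for each $P\in W$ with $\det P\not\equiv0$ there is a real polynomial $\varphi$ of degree at most $2$ such that*
$$\operatorname{res}_\zeta\operatorname{tr}(P^{-1}Q)=\varphi(\zeta)$$
*at every simple root $\zeta$ of $\det P$.*

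**Proof:** We keep $S$ fixed and let $P$ vary in $W$. Define
$$\alpha(t)=\operatorname{tr}\big(\tilde Q(t)\operatorname{adj}\tilde P(t)\big).$$
This is a rational function of $t$ whose values are forms of degree $a+m-1$ on $\tilde W$. Proposition 2(a) gives $\alpha=O(t^{2k})$.

For $\lambda\ge0$, the polynomial $F(\cdot,S+\lambda E(t_i,v_i))$ vanishes on $W\cap\mathcal P$, and hence on $W$. Differentiating in $\lambda$ gives $v_i^TQ(t_i)v_i=0$. By Proposition 2(b), $\alpha$ has at most simple poles at the $t_i$, and it has no other finite poles.

*Step 1: $\alpha(\tau)$ lies in the ideal of Lemma 1 for real $\tau\notin\{t_1,\dots,t_r\}$.* We may assume $n_1\ge1$. Take $u\in\mathbb R^m$ with $u_1\ne0$ and put $v=M(\tau)^{-T}u$. Adding $(\tau,v)$ to the list in (1) cuts out the subspace $W_1\subset W$ given by
$$\tilde P(\tau)u=0,\qquad u^T\tilde P'(\tau)u=0. \tag{5}$$
Let $\tilde q$ run through the vectors $(t-\tau)e_1$ and $u_1e_j-u_je_1$ for $j\ge2$. The sum of the matrices $\tilde q\tilde q^T$ gives an element of $W_1\cap\mathcal P$ with nonzero determinant. So $W_1\cap\mathcal P$ spans $W_1$, by Proposition 2(c).

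As above, $F(\cdot,S+\lambda E(\tau,v))$ vanishes on $W_1$. Therefore $u^T\tilde Q(\tau)u=v^TQ(\tau)v=0$ on $W_1$, and so $\alpha(\tau)=0$ on $W_1$.

The solutions $(u,\tilde P)$ of (5) form a vector bundle over $\{u_1\ne0\}$, so this identity extends to complex $u$ and $\tilde P$. Thus $\alpha(\tau)$ vanishes on a dense subset of the irreducible variety in Lemma 1. The Nullstellensatz gives
$$\alpha(\tau)=\varphi(\tau)\,\delta'(\tau)+\gamma(\tau)\,\delta(\tau), \tag{6}$$
where $\varphi(\tau)$ and $\gamma(\tau)$ are forms of degree $a-1$ on $\tilde W$.

*Step 2: dependence on $\tau$.* We have $a-1<m$, and $\delta(\tau),\delta'(\tau)$ are coprime of degree $m$. Hence the linear map $(\varphi,\gamma)\mapsto\varphi\delta'(\tau)+\gamma\delta(\tau)$ is injective for every $\tau\in\mathbb C$. The linear system (6) is solvable for infinitely many $\tau$, so its unique solution is a rational function of $\tau$ with real coefficients. The map has a holomorphic left inverse near each $\tau$. Consequently $\varphi$ and $\gamma$ have at most simple poles at the $t_i$ and no other finite poles.

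At infinity we rewrite (6) as
$$\tau^{-2k}\alpha=(\tau^{-2}\varphi)\cdot\tau^{2-2k}\Big(\delta'-\frac{2k}{\tau}\delta\Big)+\Big(\gamma+\frac{2k}{\tau}\varphi\Big)\cdot\tau^{-2k}\delta .$$
The left side is bounded. The second factors of the two products tend to the coprime forms $-\delta_{2k-1}$ and $\delta_{2k}$. The same injectivity argument gives $\varphi=O(\tau^2)$.

*Step 3: $\varphi$ has no pole at $t_i$.* Here $r\ge1$, so $a\le m-1$. Let $\varphi_i$ and $\gamma_i$ be the residues of $\varphi$ and $\gamma$ at $t_i$. They are forms of degree at most $m-2$. Put $X=\tilde P(t_i)$. By Proposition 2(b), taking residues in (6) gives
$$2y^T(\operatorname{adj}X)w_i=\varphi_i\,\delta'(t_i)+\gamma_i\det X,$$
where $y$ depends on $\tilde P$.

Let $u\neq0$ be a real vector orthogonal to $w_i$, and let $L_u=\{\tilde P\in\tilde W:Xu=0\}$. On $L_u$ both $(\operatorname{adj}X)w_i$ and $\det X$ vanish, so $\varphi_i\delta'(t_i)=0$ there. If $u$ is not supported in $I_0$, then $\delta'(t_i)$ is not identically zero on $L_u$, and therefore $\varphi_i$ vanishes on $L_u$. Such vectors $u$ are dense in $w_i^\perp$ because $|I_0|\le m-2$. By continuity, $\varphi_i$ vanishes on $L_u$ for every nonzero $u\in w_i^\perp$.

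Now take any $\tilde P$ with $X\succ0$. Choose a basis $u_1,\dots,u_{m-1}$ of $w_i^\perp$ with $u_j^TXu_j=1$ and $u_j^TXu_l=0$ for $j\ne l$. The matrix polynomial
$$\tilde P+\sum_{j=1}^{m-1}(x_j-1)(Xu_j)(Xu_j)^T$$
belongs to $\tilde W$, and it lies in $L_{u_j}$ when $x_j=0$. The value of $\varphi_i$ on it is a polynomial in $x$ of degree at most $m-2$ that is divisible by $x_1\cdots x_{m-1}$. It is therefore zero. Setting all $x_j=1$ shows that $\varphi_i$ vanishes on an open set, so $\varphi_i=0$.

By Steps 2 and 3, $\varphi$ is a polynomial of degree at most $2$ in $\tau$. Finally,
$$\operatorname{tr}(P^{-1}Q)=\operatorname{tr}(\tilde P^{-1}\tilde Q)=\alpha/\delta=\varphi\,\delta'/\delta+\gamma .$$
A simple root of $\det P=(\det M)^2\delta$ is a simple root of $\delta$ different from all $t_i$. The residue there is $\varphi(\zeta)$. ∎

**Proposition 4** *At a regular pair of order $r$ with $k=mn-r\ge2$, we have $\dim\mathcal G_{m+1}\le N-(2k-3)$.*

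**Proof:** Assume first that at least two of the $n_j$ are positive. The set $C(\mathcal P)$ is invariant under separate positive scalings of $P$ and $S$, so the bihomogeneous components of a constraint are constraints. A nonzero constraint of bidegree $(a,b)$ has $a,b\ge1$, because $C(\mathcal P)$ contains $\mathcal P\times\{0\}$ and $\{0\}\times\mathcal M$.

Let $F$ be such a constraint with $a+b\le m+1$. If $a\le m-1$, Lemma 2 applies directly. Otherwise $(a,b)=(m,1)$. Then $\nabla_SF(P,S)=\nabla_SF(P,0)$, and we apply Lemma 2 to the empty list of nodes, for which $W=V$ and all $n_j=n$.

In both cases (4) shows that $\psi(\nabla F)$ agrees with a real polynomial of degree at most $2$ at the $2k$ nonreal roots of $\Delta$. This is a condition of codimension $2k-3$ on the range of $\psi$, which proves the bound.

For the general case we perturb the vectors $v_i$. If the $v_i$ run cyclically through the coordinate vectors, the space in Proposition 2(d) has dimension $\max\{0,k-m\}$. Its dimension is therefore at most this for generic $\hat v_i$ close to $v_i$. The conditions (1) are independent, so there is a $\hat P$ close to $P$ that satisfies them for $(t_i,\hat v_i)$.

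The determinant of $\hat P$ has double roots at the $t_i$, and its other roots are simple and nonreal. At each $t_i$ only one eigenvalue of $\hat P$ vanishes, and the determinant does not change sign. Since $\hat P_d\succ0$, it follows that $\hat P\in\mathcal P$.

Thus $(P,S)$ is a limit of regular pairs of order $r$ at which, by Proposition 2(d), at least $\min\{k,m\}\ge2$ of the $n_j$ are positive. The bound passes to the limit because rank is lower semicontinuous. ∎

## 3 Cubic Optimality Constraints

We now construct constraints that are linear in $P$ and quadratic in $S$, called Type I in [14]. Let
$$G=\sum_{i=0}^dS_it^{-i-1},\qquad U=(GP)_+,\qquad T=GPG-UG-GU^T.$$
Note that $\langle Q,S\rangle=\operatorname{res}\operatorname{tr}(GQ)$ for $Q\in V$.

**Proposition 5** *For every symmetric matrix polynomial $Y$ of degree at most $d+2$, the function*
$$F_Y(P,S)=\operatorname{res}\operatorname{tr}(YT)$$
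*is an optimality constraint.*

**Proof:** By linearity in $P$ and Proposition 1(b), we may take $P=qq^T$ with $q\in\mathcal H_0(S)$. Then $Gq=s+\rho$, where $s$ is a polynomial and $\rho=O(t^{-n-2})$. It follows that
$$U=sq^T,\qquad T=\rho\rho^T-ss^T. \tag{7}$$
Hence $T_-=O(t^{-d-4})$, and $F_Y$ vanishes. ∎

For $m=1$ these are the $2n+3$ cubic constraints of [14], up to multiples of $\langle P,S\rangle$.

**Proof of Theorem 2:** Fix a regular pair. We have $\ker\psi\subset\mathcal G_3$. By family (ii), $\psi(\mathcal G_3)$ contains all polynomials of degree at most $2$. We will show that it also contains every $f$ of degree less than $md$ that vanishes at the nonreal roots of $\Delta$. Then $\mathcal G_3$ has codimension at most $\max\{0,2k-3\}$ in $\mathcal G$, and Proposition 4 completes the proof.

Let $Y\in V$. Adding a symmetric term of order $O(t^{-d-2})$ to $G$ leaves $U$ unchanged and changes $T$ by $O(t^{-d-3})$. It therefore does not affect $F_Y$. So in computing the gradient we may replace $G$ by
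$$\hat G=\sum_i\frac{v_iv_i^T}{t-t_i}.$$
By (1), $\hat GP$ is a polynomial, and so $\hat GP=U$.

A variation $\dot S$ now gives $\dot T=-\dot U\hat G-\hat G\dot U^T$, where $\dot U=(\dot GP)_+$. Using the identity $h_+(\tau)=\operatorname{res}\big(h/(t-\tau)\big)$, we obtain
$$\dot F_Y=-2\sum_iv_i^TY(t_i)\dot U(t_i)v_i=2\operatorname{res}\operatorname{tr}(\dot GPA_Y^T),\qquad A_Y=-\sum_i\frac{Y(t_i)v_iv_i^T}{t-t_i}.$$
Hence $\nabla_SF_Y=A_YP+PA_Y^T$. By (4), the polynomial $f=\psi(\nabla F_Y)$ vanishes at the nonreal roots of $\Delta$, and $f(t_i)=-v_i^TY(t_i)v_i$. These $r$ values can be chosen arbitrarily, by Proposition 2(c).

It remains to obtain the $r$-dimensional space of polynomials that vanish at all roots of $\Delta$. Choose $Y$ with $Y(t_i)v_i=0$ for all $i$. Then $\nabla_SF_Y=0$, and the derivative in $P$ is
$$\dot P\mapsto\operatorname{res}\operatorname{tr}(\hat GY\hat G\dot P)=\sum_i\big(v_i^TY'(t_i)v_i\big)\,v_i^T\dot P(t_i)v_i .$$
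By Proposition 2(c), these gradients form an $r$-dimensional space. By (4), $\psi$ maps it to polynomials that vanish at all roots of $\Delta$. The map is injective on this space, because the last part of the proof of Theorem 1 shows that a combination of (i) and (iii) with zero $S$-gradient is trivial. All the required polynomials are therefore attained. ∎

## 4 Singular Matrix Polynomials and Completeness

Regular pairs are not dense in $C(\mathcal P)$, since $\det P$ vanishes identically on some open parts of it. We show that bilinear and cubic constraints suffice at the generic points of these parts.

For $S\in\mathcal M$ put
$$\Omega=\begin{pmatrix}t^{-n-1}I&0\\ t^{n+1}G&t^{n+1}I\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$
Then $\Omega^TJ\Omega=J$. For $j=0,1,2$, the polynomial vectors $z$ with $\Omega z=O(t^{-j})$ are exactly
$$z=\begin{pmatrix}q\\-(Gq)_+\end{pmatrix},\qquad q\in\mathcal H_{1-j}(S). \tag{8}$$

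The Birkhoff–Grothendieck theorem [12] states that every matrix invertible over $\mathbb R[t,t^{-1}]$ has a factorization
$$\Omega=\Gamma_\infty\operatorname{diag}(t^{-a_i})\,\Gamma^{-1},$$
where $a_i\in\mathbb Z$, $\Gamma$ is invertible over $\mathbb R[t]$, and $\Gamma_\infty$ is invertible over $\mathbb R[t^{-1}]$. Let $z_1,\dots,z_{2m}$ be the columns of $\Gamma$. For any integer $j$, the polynomial solutions of $\Omega z=O(t^{-j})$ are the sums $\sum_if_iz_i$ with $\deg f_i\le a_i-j$. In particular, $\Omega$ determines the multiset $\{a_i\}$.

Since $\Omega^{-T}=J\Omega J^{-1}$, this multiset is symmetric about $0$. Furthermore, the polynomial $z_i^TJz_l=(\Omega z_i)^TJ(\Omega z_l)$ is $O(t^{-a_i-a_l})$, so
$$z_i^TJz_l=0\qquad\text{if }a_i+a_l\ge1. \tag{9}$$

Write $\mathcal F_S=\{P\in\mathcal P:\langle P,S\rangle=0\}$, and let $W_S$ be the span of $\mathcal F_S$.

**Proposition 6** *If $\mathcal H_{-1}(S)=0$ and $P$ lies in the relative interior of $\mathcal F_S$, then the constraints (i) and $F_Y$ have Jacobian rank $N$ at $(P,S)$.*

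**Proof:** By (8), all $a_i\le1$. Let $Z$ consist of the columns $z_i$ with $a_i=1$, and let $R$ be its upper half. The columns of $R$ form a basis of $\mathcal H_0(S)$. By Proposition 1(b), $W_S$ consists of the matrices $RXR^T$ with $X$ constant and symmetric, and our $P$ has this form with $X\succ0$.

Define, as functions of $(P,S)$,
$$\Phi=\begin{pmatrix}P&-U^T\\-U&-T_+\end{pmatrix},\qquad \Theta=\Omega\Phi\Omega^T=\begin{pmatrix}t^{-d-2}P&(PG)_-\\(GP)_-&t^{d+2}T_-\end{pmatrix}.$$
The coefficients of $t^j$ in $\Theta$ with $j\ge-1$ span the same space of functions as the constraints (i) and $F_Y$. So $(\dot P,\dot S)$ is in the kernel of the Jacobian if and only if
$$\dot\Omega\Phi\Omega^T+\Omega\Phi\dot\Omega^T+\Omega\dot\Phi\Omega^T=O(t^{-2}). \tag{10}$$
At our pair, (7) gives $\Phi=ZXZ^T$.

Let $\Lambda$ consist of the rows of $\Gamma^{-1}$ with $a_i=1$. Then $\Lambda Z=I$ and $\Lambda\Omega^{-1}=O(t)$. Multiply (10) on the left by $Z^T\Omega^TJ=O(t^{-1})$ and on the right by $(\Lambda\Omega^{-1})^T$. The first term becomes $R^T\dot GRX$, because $\Omega^TJ\dot\Omega=\operatorname{diag}(\dot G,0)$. The second term vanishes by (9), and the third becomes a polynomial. The sum is $O(t^{-2})$, so $\operatorname{res}(R^T\dot GR)=0$. This says that $\dot S\in W_S^\perp$.

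If $\dot S=0$, then (10) says that the $(i,l)$ entry of the polynomial matrix $\Gamma^{-1}\dot\Phi\Gamma^{-T}$ is $O(t^{a_i+a_l-2})$. Hence $\dot\Phi=Z\dot XZ^T$ with $\dot X$ constant, and $\dot P\in W_S$.

The kernel therefore has dimension at most $\dim W_S^\perp+\dim W_S=N$. ∎

**Lemma 3** *Every $(P,S)\in C(\mathcal P)$ with $\det P\not\equiv0$ is a limit of regular pairs.*

**Proof:** The maps $P(t)\mapsto(1+\varepsilon t)^dP\big(t/(1+\varepsilon t)\big)$ are linear automorphisms of $\mathcal P$. Applying one with small $\varepsilon$, together with its inverse adjoint on $S$, we may assume $P_d\succ0$. Then $S=\sum_{i=1}^rE(t_i,v_i)$ with all $t_i$ finite. We may also assume that vectors attached to the same node are linearly independent.

Write $P=\sum_jq_jq_j^T$, so that $v_i^Tq_j(t_i)=0$ for all $i,j$. The $r$ functionals $q\mapsto v_i^Tq(t_i)$ are independent on vectors of degree at most $n$. Indeed, a dependence with coefficients $c_i$ gives
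$$h=\sum_i\frac{c_iv_i}{t-t_i}=O(t^{-n-2}).$$
Each $q_j^Th$ is then a polynomial of order $O(t^{-2})$, hence zero. The $q_j$ span $\mathbb R(t)^m$, so $h=0$ and all $c_i=0$.

We can therefore perturb the nodes to be distinct and adjust the $q_j$ slightly to keep complementarity. Proposition 2 now applies. Add a small positive multiple of $\operatorname{diag}((1+t^2)^{n_j})$ to $\tilde P$, and then make a sufficiently small generic perturbation in $\tilde W$. The result is positive definite on $\mathbb R$. Its determinant has $2k$ simple roots, since this Zariski open condition holds for suitable diagonal matrices. The corresponding pair is regular. ∎

**Proof of Theorem 3:** The regular pairs of order $0$ form a nonempty open subset of $C(\mathcal P)$. By Proposition 4, the constraints of degree at most $m+1$ have rank at most $N-(2mn-3)<N$ there. So no such system is complete.

We show that (i)–(iv), together with the $F_Y$ for $Y$ in a basis, form a complete system. Let $H(S)$ be the block matrix $(S_{i+l})$ with $0\le i\le n-1$ and $0\le l\le n+1$. Its left kernel is $\mathcal H_{-1}(S)$ and its right kernel is $\mathcal H_1(S)$. Partition $\mathcal M$ into finitely many semialgebraic smooth manifolds $\mathcal N$ on which $\operatorname{rank}H(S)$ and $\dim W_S$ are constant [4].

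Every element of $\mathcal F_S$ attains its minimum over $\mathcal M$ at $S$, so $W_S\subset(T_S\mathcal N)^\perp$. The complementary pairs over $\mathcal N$ form a set of dimension $\dim\mathcal N+\dim W_S$. Consequently, outside a semialgebraic subset of $C(\mathcal P)$ of dimension less than $N$, we have
$$W_S=(T_S\mathcal N)^\perp\qquad\text{and}\qquad P\in\operatorname{relint}\mathcal F_S. \tag{11}$$
Since $C(\mathcal P)\cong\mathbb R^N$, the pairs satisfying (11) are dense. By Proposition 6, Lemma 3 and Theorem 1, it suffices to show that each of them has $\mathcal H_{-1}(S)=0$ or $\det P\not\equiv0$.

Suppose instead that there are $0\ne q\in\mathcal H_{-1}(S)$ and $0\ne y\in\mathbb R(t)^m$ with $Py=0$. Since $P$ is in the relative interior of $\mathcal F_S$, Proposition 1(b) shows that $y$ is orthogonal to every element of $\mathcal H_0(S)$. In particular $q^Ty=0$, and every element of $W_S$ annihilates $y$.

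Let $p\in\mathcal H_1(S)$. The rank of $H$ is constant on $\mathcal N$, so for $\dot S\in T_S\mathcal N$ the matrix $H(\dot S)$ pairs the left and right kernels of $H(S)$ to zero. Thus
$$qp^T+pq^T\in(T_S\mathcal N)^\perp=W_S.$$
Applying this matrix to $y$ gives $p^Ty=0$.

By (8), the vector $\binom0y$ is therefore $J$-orthogonal to all $z_i$ with $a_i\ge0$. By (9) and the symmetry of $\{a_i\}$, the $J$-orthogonal complement of these vectors over $\mathbb R(t)$ is spanned by the $z_i$ with $a_i\ge1$.

Write $S=\sum_iE(t_i,v_i)$ and let $\hat G=\sum_{t_i\neq\infty}v_iv_i^T/(t-t_i)$. Every $q_0\in\mathcal H_0(S)$ satisfies $v_i^Tq_0(t_i)=0$ at the finite nodes, so $(Gq_0)_+=\hat Gq_0$. Hence all $z_i$ with $a_i\ge1$ lie in the graph of $-\hat G$. So does $\binom0y$, which forces $y=0$. This is a contradiction. ∎

**Remark 1** Substituting $t=\tan(\theta/2)$ and multiplying by $(1+t^2)^n$ gives a linear isomorphism between $\mathcal P$ and the cone of positive semidefinite trigonometric polynomials $\sum_{j\le n}(A_j\cos j\theta+B_j\sin j\theta)$ with real symmetric coefficients. Theorem 3 therefore holds for that cone too. We make no claim about complex Hermitian coefficients or about finite intervals.

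## Appendix: Constraints That Are Linear in the Moments

Let $\operatorname{Disc}(P)$ be the discriminant of $\det P$, viewed as a binary form of degree $md$. It is a form of degree $m(2md-2)$ on $V$. Let $Q_1(P),\dots,Q_N(P)$ be the maps $V\to V$ that define (i)–(iv).

**Theorem 4** *The determinant $\det(Q_1,\dots,Q_N)$ is a nonzero constant multiple of $\operatorname{Disc}$. Every optimality constraint that is linear in $S$ is a unique combination of (i)–(iv) with coefficients that are polynomials in $P$.*

**Proof:** We follow the proof of Saito's criterion [16]. Over $\mathbb C$, a point $\tau$ of the projective line is a multiple root of $\det P$ exactly when some $u\ne0$ satisfies $P(\tau)u=0$ and $u^TP'(\tau)u=0$. In corank one this follows from $\Delta'=\operatorname{tr}(P'\operatorname{adj}P)$. In higher corank the root is multiple, and the quadratic form $u^TP'(\tau)u$ has a nontrivial zero on the kernel.

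The triples $(\tau,[u],P)$ form a vector bundle over $\mathbb P^1\times\mathbb P^{m-1}$, so the hypersurface $\operatorname{Disc}=0$ is irreducible. Suppose that $\det P$ has one double root $\tau$ and no other multiple root, and that $P(\tau)$ has corank one. Then the differential of $\operatorname{Disc}$ at $P$ is a nonzero multiple of $E(\tau,u)$. Hence $\operatorname{Disc}$ is an irreducible polynomial.

Let $\langle Q(P),S\rangle$ be a constraint. By Proposition 2(c) with one node, $u^TQ(P)(\tau)u$ vanishes at the real points of the bundle with $\tau$ finite. It therefore vanishes on the whole bundle. So any $N$ such maps $Q$ are linearly dependent wherever $\operatorname{Disc}=0$, and their determinant is divisible by $\operatorname{Disc}$.

For $Q_1,\dots,Q_N$ the determinant is nonzero, by Theorem 1 with $r=0$. Its degree is
$$(m^2+3)+2(d-1)\tbinom m2+(m+1)(md-3)=m(2md-2).$$
This proves the first assertion. The second follows from Cramer's rule, since every numerator is divisible by $\operatorname{Disc}$. ∎

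In particular, there are exactly $m^2+3$ independent bilinear constraints, and $\operatorname{Disc}$ defines a free divisor.

**Remark 2** The proofs of Theorems 1 and 4 also apply when $m=1$ and $n\ge2$. Theorem 4 then reduces to the known result on binary discriminants [5, 7, 8]. In that case family (iv) consists of $2n-3$ cubic constraints that are not generated by the bilinear ones. The first of them is $\langle(p_1p-p_0p')/t,\ S\rangle$. The list of Type II constraints reported in [14, Proposition 10] for $n=2,3$ is therefore incomplete.

## References

[1] Adukov, V.M. 1998. Generalized inversion of block Toeplitz matrices. Linear Algebra Appl. 274, 85–124.

[2] Beauville, A. 1990. Jacobiennes des courbes spectrales et systèmes hamiltoniens complètement intégrables. Acta Math. 164, 211–235.

[3] Benedetti, V., D. Faenzi and S. Marchesi. 2026. Derivations tangent to polar discriminants. arXiv:2611.12413.

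[4] Bochnak, J., M. Coste and M.-F. Roy. 1998. Real Algebraic Geometry. Springer, Berlin.

[5] Buchweitz, R.-O., W. Ebeling and H.-C. Graf von Bothmer. 2009. Low-dimensional singularities with free divisors as discriminants. J. Algebraic Geom. 18, 371–406.

[6] Choi, M.D., T.Y. Lam and B. Reznick. 1980. Real zeros of positive semidefinite forms I. Math. Z. 171, 1–26.

[7] D'Andrea, C. and J. Chipalkatti. 2007. On the Jacobian ideal of the binary discriminant (with an appendix by A. Abdesselam). Collect. Math. 58, 155–180.

[8] Dimca, A. and G. Sticlaru. 2015. Free and nearly free surfaces in $\mathbb P^3$. arXiv:1507.03450.

[9] Eisenbud, D. 1995. Commutative Algebra with a View Toward Algebraic Geometry. Springer, New York.

[10] Gelfand, I.M., M.M. Kapranov and A.V. Zelevinsky. 1994. Discriminants, Resultants, and Multidimensional Determinants. Birkhäuser, Boston.

[11] Gowda, M.S. and J. Tao. 2014. On the bilinearity rank of a proper cone and Lyapunov-like transformations. Math. Program. 147, 155–170.

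[12] Hazewinkel, M. and C.F. Martin. 1982. A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line. J. Pure Appl. Algebra 25, 207–211.

[13] Kailath, T. 1980. Linear Systems. Prentice-Hall, Englewood Cliffs.

[14] Rudolf, G., N. Noyan and F. Alizadeh. 2005. Optimality constraints for the cone of positive polynomials. RUTCOR Research Report RRR 1-2005.

[15] Rudolf, G., N. Noyan, D. Papp and F. Alizadeh. 2011. Bilinear optimality constraints for the cone of positive polynomials. Math. Program. 129, 5–31.

[16] Saito, K. 1980. Theory of logarithmic differential forms and logarithmic vector fields. J. Fac. Sci. Univ. Tokyo Sect. IA Math. 27, 265–291.
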